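# Installation of Related Equipment with a Limited Number of Conversion Possibilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fong's model, $n$ types of equipment are obtained by installation or by conversion from one another, at concave costs. We ask how much is lost if each type may draw on at most $k$ sources during the whole horizon, when costs are stationary apart from discounting. Suppose that idle capacity is free and that demand increments grow at no more than $\alpha$ times the rate of interest, where $0\le\alpha<1$. Then the worst ratio to the optimum, over all $n$ and all horizons, is $1+(2+o(1))/((1-\alpha)k)$ as $k\to\infty$. For $\alpha=1$ it is unbounded.

A cost for idle capacity changes the answer. With linear demand, no discounting and a common linear idle cost, the worst ratio is asymptotic to $\sqrt{\log n/\log k}$ when $k$ and $\log n/\log k$ both tend to infinity. If the idle cost depends on the type, the ratio is unbounded for every $k<n$.

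## 1. Introduction

Fong [5] considered a firm which meets growing demands for several types of equipment by installing capacity and by converting it between types. He represented the problem as a concave cost network flow and solved it by dynamic programming. Further algorithms for such models are given in [6] and [9].

In Fong's model a type has $n$ possible sources: installation, and conversion from each of the other types. Every conversion that is used needs its own tooling and approval, so a firm would prefer to use few. Yet many may be useful even when demands and costs never change, because a type can take a share of whichever lot has just been installed. We determine what is lost when each type is limited to $k$ sources. The timing of operations remains unrestricted.

The closest results that we know concern other models.

- Lim, Ou and Teo [10] show that one well-chosen warehouse loses at most 14.75%, and two at most 2%. They assume constant demands and retailer ordering costs that do not depend on the warehouse.
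- Federgruen, Queyranne and Zheng [4] show that power-of-two policies lose at most 2% in a network whose supply relations are given.
- For replenishment with fixed turnover times, Bosman et al. [1] show that confining the tours to a spanning tree can lose a factor $\Omega(\log n)$.
- Following Jordan and Graves [7], sparse flexibility has been studied as a hedge against random demand. There an average degree of order $\log(1/\varepsilon)$ gives a loss of $\varepsilon$ in symmetric balanced systems [2].

We know of no earlier bound on the trade-off between cost and number of sources in a concave cost conversion network.

For linear demand and stationary discounted costs, we show that a loss of $\varepsilon$ requires $(2+o(1))/\varepsilon$ sources in the worst case, and that this many suffice for any number of types. This depends on idle capacity being free, as it is in Fong's basic model. He observed that an idle cost leaves his algorithm intact [5, §6.1]. For our question it is decisive: with such a cost, even a bounded ratio can require a power of $n$ sources.

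The problem is stated in §2, and properties of optimal policies are derived in §3. In §4 these give an algorithm for constructing policies with few sources. A matching example is given in §5. Faster growth and idle costs are treated in §6.

## 2. Problem Formulation

### 2.1. Statement of problem

There are $n$ types and $T$ periods. The demand for type $i$ rises by $r_{it}\ge0$ in period $t$. Demand is *linear* if $r_{it}=r_i$ for all $t$.

Installing $x$ units of type $i$ costs $C_i(x)$, and converting $y$ units from type $i$ to type $j$ costs $H_{ij}(y)$. These functions are concave, nondecreasing and zero at zero, and may include fixed charges. An idle unit of type $i$ costs $h_i\ge0$ per period. The discount factor is $\gamma\in(0,1]$. Until §6 we take $h_i=0$ and $\gamma<1$.

### 2.2. Mathematical formulation

Problem P is to minimize

$$\sum_{t=1}^T\gamma^{t-1}\Big\{\sum_i C_i(x_{it})+\sum_{i\ne j}H_{ij}(y_{ijt})+\sum_i h_iI_{it}\Big\}\tag{1}$$

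subject to

$$x_{it}+\sum_{j\ne i}(y_{jit}-y_{ijt})+I_{i,t-1}-I_{it}=r_{it},\qquad I_{i0}=I_{iT}=0,\qquad x,y,I\ge0.\tag{2}$$

Installation is a *source* of type $i$ if some $x_{it}$ is positive. Type $j$ is a source of $i$ if some $y_{jit}$ is positive. A policy is *$k$-sparse* if each type has at most $k$ sources. Let $V$ be the optimal cost, assumed positive, and let $V_k$ be the least cost of a $k$-sparse policy.

Let $R_\alpha(k)$ be the supremum of $V_k/V$ over all $n$, $T$, $\gamma<1$ and cost functions, with free idle capacity and with demands satisfying

$$r_{i,t+1}\le\gamma^{-\alpha}r_{it}.\tag{3}$$

**Theorem 1.** For fixed $0\le\alpha<1$, as $k\to\infty$,
$$R_\alpha(k)=1+\frac{2+o(1)}{(1-\alpha)k}.$$
For $\alpha=0$ the same formula holds if only linear demands are admitted.

In our examples, an operation is *forbidden* by giving it a fixed charge greater than the lower bound being proved.

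## 3. Properties of Optimal Policies

Constraints (2) describe a single-source network with one node for each type and period. An arc is *active* if it carries flow. We use three standard facts.

- **(F1)** Whatever sources are permitted, a feasible problem has an optimal extreme flow. Its active arcs form a tree directed away from the source node ([5, Lemma 1], [13]).
- **(F2)** Each cost function $f$ is subadditive, and $f(Gx)\le Gf(x)$ for $G\ge1$.
- **(F3)** If demands are reduced, a flow can be reduced along its paths to meet them. No cost in any period rises and no source is added.

Put $w_t=\gamma^{(1-\alpha)(t-1)/2}$.

**Lemma 1.** Suppose that (3) holds with $0\le\alpha<1$.

(a) An optimal policy spends at most $w_t^2V$, in present value, in periods $t,\dots,T$.

(b) The demand increments of periods $t,\dots,T$ can be met by a 1-sparse policy of present value at most $e\,w_t^2V/(1-e^{\alpha-1})$.

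*Proof:* Multiply an optimal flow by $\gamma^{-\alpha(t-1)}$, delay it by $t-1$ periods, and remove what is not needed. By (3) this meets the increments of periods $t,\dots,T$. By (F2) it costs at most $w_t^2V$.

The earlier increments can be met by reducing the optimal flow, at no more than its spending before period $t$. The two parts form a feasible policy, so optimality gives (a).

For (b), let $\ell=\lceil1/\ln(1/\gamma)\rceil$, so that $\gamma^\ell\le1/e<\gamma^{\ell-1}$. Merge the first $\min(\ell,T)$ periods into one. By (F2) and (F3), the resulting one-period problem has optimal cost at most $eV$. By (F1) it has a 1-sparse optimum.

Scale and delay this solution, as above, to serve the blocks beginning at $t,t+\ell,t+2\ell,\dots$. The block beginning at $s$ costs at most $e\,w_s^2V$. Summing the geometric series gives (b). ∎

## 4. An Aggregation Algorithm

### 4.1. The upper bound in Theorem 1

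Let $k\ge3$, $\delta=1/(k-1)$ and $p=2/(1-\alpha)$. Then $\gamma^{t-1}=w_t^p$.

Serve the periods with $w_t<\delta$ by Lemma 1(b). This takes one source per type and costs $O(\delta^2)V$.

For the other periods, cut the real line into half-open cells of length $\delta$, with a uniformly random offset. Group together the periods whose $w_t$ lie in the same cell. Since $[\delta,1]$ has length $(k-2)\delta$, there are at most $k-1$ groups.

Move the demand of each group to its first period, and allow operations only in these first periods. As idle capacity is free, any solution of this smaller problem serves the original demands at the same cost. By (F1), it has an optimal solution with at most $k-1$ sources per type. The whole policy is therefore $k$-sparse.

To bound its cost, take an optimal flow for P and reduce it to the periods with $w_t\ge\delta$. Move each operation to the first period of its group. This is feasible for the smaller problem, and by (F2) merging operations costs nothing extra.

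The move raises $w_t$ by at most $U_t\delta$, where $U_t$ is uniform on $[0,1]$. The spending of period $t$ is thus multiplied, in expectation, by at most

$$E\Big(1+\frac{U_t\delta}{w_t}\Big)^p=1+\frac{p\delta}{2w_t}+O\Big(\frac{\delta^2}{w_t^2}\Big).\tag{4}$$

Choose a period $t$ with probability proportional to the optimal policy's discounted spending in it, and put $Y=w_t$. Lemma 1(a) gives $\Pr(Y\le z)\le z^2$. Hence
$$E\,Y^{-1}\le1+\int_1^\infty x^{-2}dx=2,\qquad E\min(Y^{-2},\delta^{-2})\le1+2\ln(1/\delta).$$
Averaging (4) and adding the cost of the late periods, we obtain

$$\frac{V_k}{V}\le1+\frac{2}{(1-\alpha)k}+O\Big(\frac{\log k}{k^2}\Big),\tag{5}$$

where the constant depends only on $\alpha$.

### 4.2. Remarks

For $\alpha=0$ the last term of (4) is exactly $\delta^2/(3w_t^2)$. The proof then gives
$$V_k/V\le1+2\delta+\delta^2\big(5+\ln(1/\delta)\big).$$
Thus 25 sources per type always come within 10% of the optimum.

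The spacing of the groups is a form of Newell's square-root dispatching rule [12].

As the offset varies, at most $T+1$ groupings arise. Each gives a single-source problem with fewer than $nk$ demand nodes. The send-and-split method [3] therefore finds a policy satisfying (5) in $3^{nk}\,\mathrm{poly}(n,k,T)$ operations and cost evaluations.

## 5. A Worst-Case Example

One type, the *hub*, will carry almost all the demand. It has many suppliers, each of which has its own reason to install exactly once after the start. The difficulty is to obtain this behaviour from stationary costs and linear demands, which ordinarily favour repetition.

### 5.1. The instance

Fix positive integers $S,M$ and a small $\eta>0$, and let $k\to\infty$. Constants in $O(\cdot)$ may depend on $S,M,\eta$ and $\alpha$. Put $\rho=1/(Mk)$, $\gamma=e^{-\rho}$ and $T=SMk$. Period $t$ has *date* $(t-1)\rho\in[0,S)$. Define
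$$\varphi(u)=e^{-(1-\alpha)u/2},\qquad \Lambda=\int_0^S\varphi^2,\qquad \Theta=\tfrac12\Big(\int_0^S\varphi\Big)^2,$$
$$\beta=\Theta/k^2,\qquad K=e^S\beta,\qquad \nu=4e^SK/\eta^2,\qquad A=50e^{2S}K/\eta^2.$$

Call $s\in[0,S]$ *admissible* if $\min(s,S-s)$ is at distance at least $\eta$ from the set $\{0\}\cup\{S/N:N=3,4,\dots\}$. The inadmissible points form finitely many intervals. Their total length $\mu$ tends to zero with $\eta$.

Let $\psi(x)=1-e^{-x}$. Let $f_s$ be $A$ times the minimum of the tangents to $\psi$ at $s$ and at $S-s$. Write $d(x)$ for the distance from $x$ to $\{s,S-s\}$. Since $\psi''\le-e^{-S}$ on $[0,S]$,

$$f_s(x)\ge A\psi(x)+25e^SK\,d(x)^2/\eta^2\qquad(0\le x\le S).\tag{6}$$

The types are as follows.

- The hub has demand increment $\int_a^{a+\rho}e^{\alpha u}du$ at date $a$.
- For each admissible date $s$ there is a *supplier* with no demand. Installing $x>0$ units of it costs $K+x$. Converting it into the hub is free.
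- Each supplier has a *private user*, with increment $\nu\rho$ in every period. Converting $\nu x>0$ units from the supplier to this user costs $f_s(x)-K-\nu x$.

All other operations are forbidden. The last cost is concave and nondecreasing, because $f_s(0)\ge K$ by (6) and the slopes of $f_s$ are at least $Ae^{-S}\ge\nu$. The demands satisfy (3), and are linear when $\alpha=0$.

The *private cost* of a supplier consists of all its fixed charges, the variable installation cost of its user's units, and its user's conversion costs. Suppose it installs and converts at dates $0$ and $s$ only. Its private cost is then
$$f_s(s)+e^{-s}f_s(S-s)=A\psi(S).$$

**Lemma 2.** In an extreme flow without forbidden operations, a supplier which installs at $L$ dates has private cost at least $A\psi(S)+\beta(L-2)^+$.

*Proof:* Let its user convert at dates $0=a_0<\dots<a_{N-1}$, and put $a_N=S$. By (F1), lot $i$ has size $\nu x_i$, where $x_i=a_{i+1}-a_i$. Call the lot *short* if $x_i<\eta/2$.

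Assign to lot $i$ its conversion cost and the variable installation cost of its units. Assign to it also the charge of the last installation in $(a_{i-1},a_i]$, if there is one. Lot 0 receives the charge at date 0. A lot which receives a charge is assigned at least $e^{-a_i}f_s(x_i)$.

If lot $i$ receives no charge, its units were installed by date $a_{i-1}$. Their present cost then exceeds $e^{-a_i}\nu x_i$ by at least $e^{-S}\nu x_ix_{i-1}$. This is at least $K$ unless lot $i$ or lot $i-1$ is short.

At least $(L-N)^+$ charges are unassigned, and each has present value at least $\beta$. Also $\sum e^{-a_i}\psi(x_i)=\psi(S)$. Put $D=\sum d(x_i)^2/\eta^2$. By (6), the private cost is at least

$$A\psi(S)+25KD-2K\cdot\#\{\text{short lots}\}+\beta(L-N)^+.\tag{7}$$

A short lot has $d(x_i)>\eta/2$, so there are at most $4D$ of them.

Now let $N\ge3$ and $\sigma=\min(s,S-s)$. Replace each $x_i$ by the nearer of $\sigma$ and $S-\sigma$.

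- If all become $\sigma$, the sum changes by $|N\sigma-S|\ge N\eta$.
- Otherwise the sum becomes at least $S+(N-2)\sigma$, a change of at least $N\eta/3$.

So $\sum d(x_i)\ge N\eta/3$, and Cauchy's inequality gives $9D\ge N$. It follows that $9D\ge(N-2)^+$ for every $N$. Hence (7) is at least $A\psi(S)+\beta(N-2)^++\beta(L-N)^+$, which proves the lemma. ∎

### 5.2. The cost with $k$ sources

Let $m\le T$ be the number of suppliers, so that $mA=O(1/k)$. Take a best $k$-sparse policy. We may suppose that it is extreme and uses no forbidden operation. Let $X$ be the sum of $(L-2)^+$ over the suppliers.

Every supplier installs at date 0. The hub's suppliers therefore install at no more than $1+k+X$ distinct dates, which divide $[0,S)$ into as many intervals. The hub's units for an interval $[a,b)$ have variable cost at least
$$\int_a^be^{-a+\alpha u}du=\int_a^b\varphi^2+\iint_{a<v<u<b}e^{-v+\alpha u}\,dv\,du\ \ge\ \int_a^b\varphi^2+\tfrac12\Big(\int_a^b\varphi\Big)^2.$$
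The inequality holds because $e^{-v+\alpha u}\ge\varphi(u)\varphi(v)$ for $v\le u$.

By Cauchy's inequality, the hub's variable cost is at least $\Lambda+\Theta/(1+k+X)$. Lemma 2 now gives

$$V_k\ \ge\ mA\psi(S)+\beta X+\Lambda+\frac{\Theta}{1+k+X}\ \ge\ mA\psi(S)+\Lambda+\frac{\Theta}{k+1}.\tag{8}$$

### 5.3. The cost with all sources

Let supplier $s$ install at dates $0$ and $s$. At each admissible date, the hub takes one period's demand from the supplier which installs then.

Divide the inadmissible periods into $\mu k+O(1)$ stretches of at most $M$ consecutive periods. Serve the hub in each stretch by one extra installation at its start.

Measured in dates, the hub's units are bought at most $\rho$ early in admissible periods, and at most $1/k$ early in the others. Therefore

$$V\le mA\psi(S)+\Lambda+\frac{e^S(S/M+\mu+\Theta\mu)}{k}+O(k^{-2}).\tag{9}$$

By (8) and (9),
$$\liminf_{k\to\infty}k\,(R_\alpha(k)-1)\ge\frac{\Theta-e^S(S/M+\mu+\Theta\mu)}{\Lambda}.$$
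Let $\eta\to0$ and $M\to\infty$, and then let $S\to\infty$. Since $\Theta/\Lambda\to2/(1-\alpha)$, this and (5) prove Theorem 1. ∎

The lower bound also holds if only the *total* number of sources is limited, to $kn$. To see this, split the hub into $k^2$ identical types, so that $n=k^2+O(k)$. These types then have at most $k+O(1)$ sources on average. By convexity, (8) holds with $k+O(1)$ in place of $k$.

## 6. Extensions

### 6.1. Faster growth of demand

**Proposition 1.** $R_1(k)=\infty$ for every $k$.

*Proof:* Let $M$ be even, $\gamma=1/2$ and $T=M^{k+1}-1$. A hub has increments $2^{t-1}$. For $i=0,\dots,k$, supplier $i$ has no demand, is installed at the fixed charge $2^{M^i-1}$, and is converted into the hub at $M^{-i-1}$ per unit. All else is forbidden.

Let supplier $i$ install in period $M^i$ and convert just in time until period $M^{i+1}-1$. This shows that $V\le2(k+1)$.

In a $k$-sparse policy the hub omits some supplier $i$. Consider the first $M^{i+1}/2$ periods. If a supplier $j>i$ installs in one of them, this costs at least $2^{M^{i+1}/2}\ge M/2$. Otherwise each of them is served by suppliers $j<i$, at present cost at least $M^{-i}$. In both cases $V_k\ge M/2$. Let $M\to\infty$. ∎

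### 6.2. A common idle capacity cost

Let $R(n,k)$ be the supremum of $V_k/V$ over instances with $n$ types, linear demand, $\gamma=1$ and $h_i=h>0$ for all $i$.

**Theorem 2.** For every $\varepsilon>0$ there is a $C$ such that, whenever $n\ge k\ge C$,
$$(1-\varepsilon)\sqrt{\log_kn}\ \le\ R(n,k)\ \le\ (1+\varepsilon)\sqrt{\log_kn}+C.$$

We use the following consequence of convexity. If one unit per period is needed for $T$ periods, and units arrive in at most $N$ periods, then their total waiting time is at least

$$T(T/N-1)/2.\tag{10}$$

*Proof of the lower bound:* Fix integers $g\ge2$ and $q\ge1$. Put $M=(gk)^{q-1}$ and $m=gM$. For a large integer $\tau$, let $T=m\tau$ and $h=1$.

There are suppliers $0,\dots,m-1$ without demand, each installed at the fixed charge $K=q\tau^2/2$. For each $L\in\{1,gk,(gk)^2,\dots,M\}$ and each residue modulo $L$, there is a user with increment $L^{-2}$. It is obtained free of cost from the suppliers in that residue class. All else is forbidden. There are at most $(g+2)M$ types.

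Let supplier $i$ install in period $1+i\tau$, and let the first $M$ suppliers also install in period 1. A user with modulus $L$ is then served at least every $L\tau$ periods. Hence
$$V\le K(m+M)+qT\tau/2=qT\tau\big(1+1/(2g)\big).$$

In a $k$-sparse policy, rank the suppliers by their numbers of installations $N_1\ge N_2\ge\cdots$. Put $X_L=\sum_{L/g<i\le kL}N_i$. These ranges of $i$ are disjoint for different $L$.

For each $L$, choose $L-\lfloor L/g\rfloor$ users whose residue classes contain none of the top $\lfloor L/g\rfloor$ suppliers. They use disjoint sets of at most $k$ suppliers each, and these suppliers install at most $X_L$ times in all. By (10) and Cauchy's inequality,
$$V_k\ge\sum_L\Big\{KX_L+\frac{(1-1/g)^2T^2}{2X_L}-\frac{T}{2L}\Big\}\ge(1-1/g)q^{3/2}T\tau-T.$$
Letting $\tau\to\infty$ and adding unused types, we find

$$R(n,k)\ge\frac{1-1/g}{1+1/(2g)}\sqrt q\qquad\text{if }n\ge(g+2)(gk)^{q-1}.\tag{11}$$

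The largest permitted $q$ exceeds $\log_{gk}(n/(g+2))$. Taking first $g$ and then $C$ large proves the lower bound. ∎

*Proof of the upper bound:* We repeat stretched copies of short windows of an optimal policy, and then remove surplus sources. Let $g\ge4$ and $\lambda\ge1$ be integers, let $b\ge g$ be a power of $g$, and put $B=bg^6$.

**Step 1: batches.** Take an optimal extreme flow. Replace the cost of each active installation or conversion arc by a supporting *line* $K+cx$ at its flow, with $K,c\ge0$. This is a standard device; see [11].

To *open* a line in a period means to pay its charge $K$, after which units may pass at $c$ each. By (F2), this accounting bounds the true cost from above. A *chain* is a sequence of lines leading from an installation through successive conversions. Its *price* is the sum of its slopes. In any set of lines, cheapest chains to all reachable types can be chosen to form a tree, which gives each type at most one source.

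*Batch* $s$ consists of the lines of the installations in period $s$ and of all active arcs descending from them. Let $K_s$ be its total charge, and let $c_{js}\le\infty$ be its least price for type $j$.

For $r_j>0$, let $\sigma_j(t)$ be the largest $s\le t$ minimizing $c_{js}-hs$. This is nondecreasing in $t$. Put $a_j(t)=t-\sigma_j(t)$ and $p_j(t)=c_{j,\sigma_j(t)}$, with time averages $\bar a_j$ and $\bar p_j$. With $F=\sum K_s/T$, we have

$$V/T\ge F+\sum_jr_j(\bar p_j+h\bar a_j).\tag{12}$$

If $F=0$, a tree of cheapest chains used in every period is optimal. So assume $F>0$. Extend the batches periodically to all integers, with $\sigma_j(t+T)=\sigma_j(t)+T$.

**Step 2: windows.** Put $A_j=\bar a_j+1$, and let $W_j$ be the least power of $b$ with $W_j\ge g^4A_j$. Then $W_j/B\le A_j/g^2$. A window of length $W$ has *slots* $0,d,2d,\dots,W-d$, where $d=\max(1,W/B)$.

We proceed in stages $i=0,1,2,\dots$, with stretch $\lambda_i=\lambda g^i$. Each stage draws an independent uniform $t\in\{1,\dots,T\}$. A type $j$ with $r_j>0$ and $W_j=W$, if not accepted earlier, is *accepted* when both of the following hold:

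- $a_j(t)\le W/g^2$;
- the batches in $[t-W/g^2,t+W)$ have total charge at most $g^2FW$.

By Markov's inequality, a type is rejected with probability at most $3/g^2$. It therefore reaches stage $i$ with probability at most $(3/g^2)^i$, and the process ends almost surely.

An accepted type is served in a cycle of length $P=\lambda_iW$. For each slot $u$, its demand at offsets $[\lambda_iu,\lambda_i(u+d))$ is met from batch $s=\sigma_j(t+u)$. This batch is opened once per cycle, jointly for all types of the same stage and window length. It is opened at offset $\lambda_iv$, where $v$ is the last slot not exceeding $\max(0,s-t)$. The units wait at most $\lambda_i(a_j(t+u)+2d-1)$ periods.

Shift all cycles of each length $P$ by a common independent uniform phase. For the present they run over all integer periods. Summing over the stages, a unit of type $j$ in any fixed period has

$$E(\text{price})\le2\bar p_j,\qquad E(\text{wait})\le\frac{1+2/g^2}{1-3/g}\,\lambda A_j,\qquad E(P/B)\le\frac{4\lambda A_j}{g^2}.\tag{13}$$

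Next we bound the charges. A stage uses at most $nB$ pairs $(s,W)$, and a pair costs $K_s/(\lambda_iW)$ per period. The pairs with $K_s/W\le F/(nB)$ cost at most $F/\lambda_i$ together.

Every other pair has $F/(nB)<K_s/W\le g^2F$. For a given batch this allows at most
$$Q=1+\log_b(nBg^2)$$
values of $W$. As $\sigma_j$ is monotone, every batch used lies in $[t-W/g^2,t+W)$. This interval contains $(1+g^{-2})W/T$ periodic copies of a given batch on average. Summing over batches and stages, the expected charges per period are at most

$$(1+O(1/g))(Q+1)F/\lambda.\tag{14}$$

Call the union of the batches with a given cycle length and offset an *opening*. Offsets are multiples of $P/B$, so there are at most $B$ openings for each $P$. Route the units of each opening along a tree of cheapest chains.

In period 1 open all lines, at cost $FT$. Units whose opening falls before period 1 are supplied in period 1 along one tree of cheapest chains. Neither their price nor their wait rises.

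**Step 3: removing sources.** A type may still occur in openings of many cycle lengths. We divert units to a common tree, in the spirit of [8].

Open the lines of each opening of length $P$ also in periods $1+gP,1+2gP,\dots$. This multiplies (14) by at most $1+1/g$.

For an integer $z$, let $\mathcal N_z$ be the set of lines in openings with $hgP\le2^z$, and fix a tree of cheapest chains in it. For a type $i$ reached by some opening, let $z(i)$ be the least $z$ such that $\mathcal N_z$ reaches $i$ at price at most $2^z$. The *backbone* gives type $i$ its entering line in the tree of $\mathcal N_{z(i)}$.

Going backwards along the backbone, the level $z(\cdot)$ never increases. The part at level $z$ follows one tree and has price at most $2^z$. So the backbone is a tree, and its chain to $i$ has price at most $2^{z(i)+1}$.

All cycle lengths are $\lambda$ times powers of $g$. The lines of this chain are therefore open together in period 1, and again at intervals of at most $2^{z(i)}/h$. Thus the backbone can provide type $i$ in any period at a unit cost, including waiting, of at most $3\cdot2^{z(i)}$.

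Consider a unit supplied at price $p$ by an opening of length $P$, and put $\theta=2p+hP/B$. Let $i$ be the last type on its chain with $2^{z(i)}\le\theta$, if there is one. Replace the chain up to $i$ by the backbone. This adds at most $3\theta$ to the cost of the unit. By (13), the expected addition is at most $12\bar p_j+12h\lambda A_j/g^2$.

If the unit still enters a type $i'$ through its opening, then $2^{z(i')}>\theta$. In particular the opening reaches $i'$ at a price below $2^{z(i')-1}$. By the minimality of $z(i')$,
$$2^{z(i')-1}/g<hP<2^{z(i')}B.$$
At most $3+\log_gB$ cycle lengths satisfy this. The openings therefore give each type at most $B(3+\log_gB)$ sources.

**Step 4: types with short waits.** It remains to replace $A_j$ by $\bar a_j$. Draw another independent uniform period $t'$, and open batches $t'-g,\dots,t'$ in every period. The expected charge is $(g+1)F$ per period.

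Types with $a_j(t')\le g$ meet all their demand from one tree of cheapest chains in these batches, without waiting and at price at most $p_j(t')$. The other types are served as in Steps 2 and 3. This happens to type $j$ with probability at most $\min(1,\bar a_j/g)$, and
$$\min(1,\bar a_j/g)\,A_j\le(1+1/g)\,\bar a_j.$$

The policy has at most $3+B(3+\log_gB)$ sources per type. Its expected cost per period is at most
$$(1+O(1/g))\Big\{\frac{(Q+1)F}{\lambda}+\lambda h\sum_jr_j\bar a_j\Big\}+(g+2)F+15\sum_jr_j\bar p_j.$$
Take $\lambda=\lceil\sqrt{Q+1}\rceil$, and note that $Q+1\le11+\log_bn$. By (12), the expected ratio to $V$ is at most $(1+O(1/g))\sqrt{\log_bn}+O(g)$.

Finally, fix $g$ large and take the largest $b$ for which the policy is $k$-sparse. Then $\log b/\log k\to1$ as $k\to\infty$, which proves the upper bound. ∎

By (11) with $q=2$, guaranteeing any fixed ratio below $\sqrt2$ requires $\Omega(n)$ sources per type.

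The upper bound extends to $\gamma<1$ with an extra factor $e^2/(e-1)$. For this, apply it to the undiscounted problem on the first $\min(\ell,T)$ periods, and repeat the resulting policy as in Lemma 1(b).

### 6.3. Idle costs depending on the type

**Proposition 2.** With linear demand, $\gamma=1$ and arbitrary rates $h_i$, the ratio $V_k/V$ is unbounded for every $k<n$.

*Proof:* It suffices to take $n=k+1$. Let $T=M^k$. A hub has increment 1, idle rate 1 and installation charge $M^k$. For $i=1,\dots,k$, store $i$ has no demand and idle rate $M^{-i}$. Conversion from the hub to store $i$ is free, and conversion back has the fixed charge $M^{i-1}$. All else is forbidden.

Install $T$ units in period 1 and put them in store $k$. Every $M^{i-1}$ periods, starting in period 1, let store $i$ pass $M^{i-1}$ units through the hub to store $i-1$, or to demand if $i=1$. This gives $V\le(2k+1)T$.

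In a $k$-sparse policy the hub must install, so it omits some store $i$ as a source. Let $N$ count the periods in which the hub installs or draws on a store $j>i$. Each such period costs at least $M^i$.

After its last such entry into the hub, a unit waits only in the hub or in stores $j<i$, at a rate of at least $M^{1-i}$. By (10),
$$V_k\ge NM^i+M^{1-i}\,T(T/N-1)/2\ge T\big(\sqrt{2M}-\tfrac12\big).$$
Let $M\to\infty$. ∎

## 7. Conclusions

With stationary costs, free idle capacity and growth at a fixed fraction $\alpha<1$ of the rate of interest, the number of conversion possibilities needed does not depend on the number of types. The worst loss from $k$ sources is asymptotic to $2/((1-\alpha)k)$.

With linear demand, no discounting and a common linear idle cost, a large constant ratio $c$ requires about $n^{1/c^2}$ sources. With unequal idle costs, all $n$ sources may be needed for any bounded ratio.

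We have not determined the exact ratios for small $k$. Nor have we treated a common nonlinear idle cost or the short-term leasing of [5, §6.2].

## References

[1] Bosman, T., van Ee, M., Jiao, Y., Marchetti-Spaccamela, A., Ravi, R. and Stougie, L.: Approximation Algorithms for Replenishment Problems with Fixed Turnover Times. arXiv:1712.05218.

[2] Chen, X., Zhang, J. and Zhou, Y.: Optimal Sparse Designs for Process Flexibility via Probabilistic Expanders. *Operations Research*, Vol. 63 (2015), pp. 1159-1176.

[3] Erickson, R.E., Monma, C.L. and Veinott, A.F., Jr.: Send-and-Split Method for Minimum-Concave-Cost Network Flows. *Mathematics of Operations Research*, Vol. 12 (1987), pp. 634-664.

[4] Federgruen, A., Queyranne, M. and Zheng, Y.-S.: Simple Power-of-Two Policies are Close to Optimal in a General Class of Production/Distribution Networks with General Joint Setup Costs. *Mathematics of Operations Research*, Vol. 17 (1992), pp. 951-963.

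[5] Fong, C.O.: Optimal Installation of Several Related Equipment with Conversion Possibility.

[6] Hsu, V.N., Li, C.-L. and Xiao, W.-Q.: Dynamic Lot Size Problems with One-Way Product Substitution. *IIE Transactions*, Vol. 37 (2005), pp. 201-215.

[7] Jordan, W.C. and Graves, S.C.: Principles on the Benefits of Manufacturing Process Flexibility. *Management Science*, Vol. 41 (1995), pp. 577-594.

[8] Khuller, S., Raghavachari, B. and Young, N.: Balancing Minimum Spanning Trees and Shortest-Path Trees. *Algorithmica*, Vol. 14 (1995), pp. 305-321.

[9] Lee, S.-B. and Luss, H.: Multifacility-Type Capacity Expansion Planning: Algorithms and Complexities. *Operations Research*, Vol. 35 (1987), pp. 249-253.

[10] Lim, W.-S., Ou, J. and Teo, C.-P.: Inventory Cost Effect of Consolidating Several One-Warehouse Multiretailer Systems. *Operations Research*, Vol. 51 (2003), pp. 668-672.

[11] Magnanti, T.L. and Stratila, D.: Strongly Polynomial Primal-Dual Algorithms for Concave Cost Combinatorial Optimization Problems. arXiv:1202.2654.

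[12] Newell, G.F.: Dispatching Policies for a Transportation Route. *Transportation Science*, Vol. 5 (1971), pp. 91-105.

[13] Zangwill, W.I.: Minimum Concave Cost Flows in Certain Networks. *Management Science*, Vol. 14 (1968), pp. 429-450.
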